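# Learning Privately from Multiparty Classifiers without Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $M$ parties each train a classifier on private data. An aggregator that holds only unlabeled data must combine them into one differentially private classifier. How much true accuracy is lost? We answer this for arbitrary label distributions.

If the local classifiers lie in a known class of VC dimension $d$, the global classifier can have expected error within a factor $1+\gamma$ of their average error, up to a term that vanishes with more unlabeled data. The number of parties necessary and sufficient for this is $\tilde\Theta(d/(\epsilon\gamma^2))$ under pure privacy and $\tilde\Theta(\sqrt d/(\epsilon\gamma^2))$ under approximate privacy. If only the training procedures are known, the upper bounds hold with $d$ replaced by the number of examples per party, however large the models are.

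If nothing is known about the local classifiers, a loss is unavoidable, and we determine it exactly. When the local classifiers and the best member of a reference class both have error $\tau$, the optimal error is $(1+\sqrt2)\tau$.

## 1. Introduction

Hospitals or phones that cannot share their records may still be willing to give a trained classifier to a trusted aggregator. Hamm, Cao and Belkin (2016) proposed to let these classifiers vote on auxiliary unlabeled data, fit a global classifier to the vote fractions, and release it with noise. Their method accepts local classifiers of any type and protects the whole dataset of each party. The same architecture underlies PATE (Papernot et al., 2017).

Their guarantee concerns a surrogate risk measured against the votes, and they caution that it does not establish the quality of the ensemble approach itself. Later analyses bound the true error. Without assumptions on the labels or votes, however, they lose a constant factor (Bassily et al., 2018; Liu et al., 2021). This leaves a basic question. Can accuracy be transferred privately without loss, and how many parties does this take?

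The answer depends on what the aggregator knows about the local classifiers. Let $\bar R$ be their average true error.

1. **A known model class.** Error $(1+\gamma)\bar R$ is achievable with $\tilde O(d/(\epsilon\gamma^2))$ parties under pure privacy and $\tilde O(\sqrt d/(\epsilon\gamma^2))$ under approximate privacy (Theorem 5). The algorithm does not know $\bar R$. Both bounds are optimal up to logarithmic factors (Theorem 6).
2. **Known training procedures.** The same upper bounds hold with the local sample size $n$ in place of $d$. Nothing is assumed about the models, and each party may use a different procedure.
3. **No knowledge.** Suppose $\bar R\le\tau$ and a reference class contains a classifier of error at most $\omega$. With many parties, the optimal guarantee is
$$\Phi(\tau,\omega)=\tfrac12\Big(\tau+\omega+\sqrt{\tau^2+6\tau\omega+\omega^2}\Big)$$
(Theorems 1 and 2). It is attained by weighted empirical risk minimization (ERM) with a particular loss.

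Sec. 2 collects definitions and tools, and Sec. 3 states the problem. Sec. 4 gives the algorithms and lower bounds. Sec. 5 reviews related work and Sec. 6 concludes. Remaining proofs are in the Appendix.

## 2. Preliminary

### 2.1 Differential privacy

An algorithm with inputs $h_1,\dots,h_M$ is $(\epsilon,\delta)$-private if replacing one input changes the probability of any output event from $p$ to at most $e^\epsilon p+\delta$. When $h_j$ is the classifier of party $j$, this protects all of that party's data. Throughout, $0<\epsilon<1$ and $0\le\delta<1$. We write
$$Q(k)=\begin{cases}k,&\delta=0,\\ \sqrt{k\ln(2/\delta)},&\delta>0.\end{cases}$$

We use composition, post-processing, and the following facts (Dwork and Roth, 2014).

- For a vector of $\ell_1$ sensitivity $S$, Laplace noise of scale $S/\epsilon$ gives $(\epsilon,0)$-privacy.
- For a vector of $\ell_2$ sensitivity $S$, Gaussian noise of standard deviation $S\sqrt{2\ln(2/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-privacy.
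- Replacing $r$ inputs changes a probability $p$ to at most $e^{r\epsilon}(p+r\delta)$.

### 2.2 Concentration

The norm $\|\cdot\|$ is Euclidean, and $C$ denotes a universal constant whose value may change. We make the usual measurability assumptions.

**(T1)** If $\xi_i$ are independent mean-zero vectors with $\|\xi_i\|\le b_i$, then $P(\|\sum_i\xi_i\|>u)\le2\exp(-u^2/(2\sum_i b_i^2))$ (Pinelis, 1994).

**(T2)** Suppose a class has at most $e^D$ label patterns on any $N$ points, with $D\ge1$. The expected maximum gap between true and empirical error on $N$ i.i.d. examples is at most $C\sqrt{D/N}$. A class of VC dimension $d$ has at most $(N+1)^d$ patterns.

**(T3)** Let $\mathcal G$ have VC dimension $d\ge1$, let the $F_i$ be $\Lambda$-Lipschitz, and let the $\xi_i$ be independent and symmetric with variance $\sigma^2$. For any points $x_i$,
$$E\sup_{f\in\operatorname{conv}\mathcal G}\frac1N\sum_{i=1}^N\xi_iF_i(f(x_i))\le C\Lambda\sigma\sqrt{d/N}.$$

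For (T2) and (T3) see Vershynin (2018). The latter is the contraction principle followed by Dudley's bound, applied conditionally on the $|\xi_i|$.

## 3. Transferring accuracy of an ensemble

### 3.1 Local classifiers and true error

Let $P$ be any distribution on $\mathcal X\times\{0,1\}$. A function $g:\mathcal X\to[0,1]$ predicts $1$ with probability $g(x)$, and its true error is $R(g)=E|g(x)-y|$. For local classifiers $h_j:\mathcal X\to\{0,1\}$, define
$$\alpha(x)=\frac1M\sum_jh_j(x),\qquad \bar R=\frac1M\sum_jR(h_j).$$

The aggregator receives public i.i.d. unlabeled points from $P$, independent of the local classifiers. Our algorithms use only the votes on $N$ such points. Our lower bounds hold even if the aggregator knows the marginal of $P$ and sees each $h_j$ in full.

The benchmark $\bar R$ cannot be improved in general, even without privacy, since all parties may hold the Bayes classifier. Sec. 4.5 shows how to retain the gain from voting when there is one.

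### 3.2 Knowledge of the aggregator

We consider three settings.

**(A)** The $h_j$ are arbitrary. The aggregator has a reference class $\mathcal G$ of VC dimension $d$.

**(B)** The $h_j$ belong to a known class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$.

**(C)** Party $j$ trains $h_j$ on its own $n$ i.i.d. examples with a possibly randomized procedure $A_j$. The aggregator can run $A_j$ as a black box and has $nM$ further unlabeled points.

These assumptions affect accuracy only. Our algorithms are private for all inputs.

## 4. Finding an accurate private classifier

### 4.1 First attempt: weighted ERM with the optimal loss

We begin with setting (A). Suppose $\bar R\le\tau$ and $\inf_{u\in\mathcal G}R(u)\le\omega$, where $\tau,\omega>0$.

Returning a member of $\mathcal G$ can cost a factor approaching 3. To see this, let $\mathcal G$ consist of the indicators of $K$ disjoint sets of mass $2\tau$. Let the label be a fair coin on one random set and $0$ elsewhere, and let every $h_j$ be zero. Then $\bar R=\omega=\tau$, but any choice from $\mathcal G$ has expected error $(3-2/K)\tau$.

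We instead fit a mixture from $\mathcal G$ and apply a link function. The number $\Phi=\Phi(\tau,\omega)$ is the larger root of $(\Phi-\tau)(\Phi-\omega)=2\tau\omega$. So there is $p\in(0,\frac12)$ with
$$\tau=(1-2p)\Phi,\qquad \omega=\frac{p}{1-p}\Phi. \tag{1}$$
Set $a=1/(1-2p^2)$ and $b=2(1-p)^2/(1-2p^2)$. Then $a,b>1$ and $a\tau+b\omega=\Phi$. Define
$$w(z)=\min\Big\{1,\frac{a-1}{1-2z}\Big\}\ \ (z<\tfrac12),\qquad w(z)=\frac{1-(1-z)w(1-z)}{z}\ \ (z>\tfrac12),$$
with $w(\frac12)=1$. This function is nonnegative and Lipschitz on $[0,1]$. Our loss is $l(z)=\int_0^zw$. Our link is $\phi(z)=zw(z)$, which satisfies $\phi(z)+\phi(1-z)=1$.

> **Algorithm 1: Private ensemble by linked ERM**
>
> 1. Compute $\tilde\alpha_i=\alpha(x_i)+\xi_i$ for $i\le N$, with independent noise. If $\delta=0$, use Laplace noise of scale $N/(\epsilon M)$. Otherwise use Gaussian noise of standard deviation $\sqrt{2N\ln(2/\delta)}/(\epsilon M)$.
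> 2. Find $\hat f\in\operatorname{conv}\mathcal G$ minimizing $\sum_i\big[(1-\tilde\alpha_i)\,l(f(x_i))+\tilde\alpha_i\,l(1-f(x_i))\big]$.
> 3. Output $g=\phi\circ\hat f$.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-private. If $\sigma^2$ is the noise variance, then for a constant $C_p$ depending only on $p$,*
$$E\,R(g)\le a\bar R+b\inf_{u\in\mathcal G}R(u)+C_p(1+\sigma)\sqrt{d/N}.$$

The first two terms sum to at most $\Phi(\tau,\omega)$. For $\delta>0$, the last is $O_p(\sqrt{d/N}+Q(d)/(\epsilon M))$. For $\delta=0$ and $N=\lceil\epsilon M\rceil\ge2$, it is $O_p(\sqrt{d/(\epsilon M)})$.

### 4.2 Performance limit for unknown classifiers

No aggregator improves on $\Phi$ in the usual regime $\delta\ll1/M$.

**Theorem 2.** *Let $\Phi(\tau,\omega)\le\frac12$, and fix any $M,\epsilon,\delta$ and $\zeta>0$. There are a marginal on a finite domain and a class $\mathcal G$ of VC dimension at most 3 with the following property. For every $(\epsilon,\delta)$-private aggregator, there are local classifiers and labels with $\bar R\le\tau$, $\min_{u\in\mathcal G}R(u)\le\omega$, and*
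$$E\,R(g)\ge(1-M\delta)\,\Phi(\tau,\omega)-\zeta.$$

Thus adding parties does not remove the loss. The aggregator needs some knowledge of how the local classifiers arise.

### 4.3 A lossless method: sampling a synthetic local classifier

Releasing a uniformly random $h_j$ would give expected error exactly $\bar R$, but it is not private. We imitate this rule by drawing one classifier from a public candidate set. Only the mean of the draw has to be accurate.

**Lemma 3.** *Let $\Psi$ map classifiers into a Euclidean unit ball, and let $V$ be a nonempty public set of at most $e^D$ classifiers. For inputs $h_1,\dots,h_m$, let $\bar\Psi=\frac1m\sum_j\Psi(h_j)$, and let $\Delta$ be the distance from $\bar\Psi$ to $\operatorname{conv}\Psi(V)$. There is an $(\epsilon,\delta)$-private algorithm returning $h\in V$ with*
$$\|E\,\Psi(h)-\bar\Psi\|\le\Delta+\sqrt{8Q(D)/(\epsilon m)}.$$

*Proof.* First let $\delta=0$, and put $\lambda=\epsilon m/8$. Draw $h$ from the distribution $\mu$ on $V$ that minimizes
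$$\mathrm{KL}(\mu\,\|\,\mathrm{uniform})+\lambda\|E_\mu\Psi-\bar\Psi\|^2.$$
Write $\rho=\bar\Psi-E_\mu\Psi$. The divergence lies in $[0,D]$, so $\|\rho\|^2\le\Delta^2+D/\lambda$. This is the accuracy claim.

The minimizer has full support, and stationarity gives $\mu(h)\propto\exp(2\lambda\langle\rho,\Psi(h)\rangle)$. For a neighboring input, marked by primes,
$$0\le\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)=2\lambda\big\langle\rho-\rho',\,(\bar\Psi-\bar\Psi')-(\rho-\rho')\big\rangle.$$
Hence $\|\rho-\rho'\|\le\|\bar\Psi-\bar\Psi'\|\le2/m$. Each exponent changes by at most $4\lambda/m$, so $\mu(h)\le e^{8\lambda/m}\mu'(h)=e^\epsilon\mu'(h)$.

For $\delta>0$ we use the projection mechanism of Nikolov et al. (2013). Let $Z$ be Gaussian noise of standard deviation $\sigma=2\sqrt{2\ln(2/\delta)}/(\epsilon m)$ per coordinate. Let $z$ and $z_0$ be the projections of $\bar\Psi+Z$ and $\bar\Psi$ onto $\operatorname{conv}\Psi(V)$. Draw $h$ from a distribution with feature mean $z$.

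Projections satisfy $\|z-z_0\|^2\le\langle Z,z-z_0\rangle$. Therefore
$$E\|z-z_0\|^2\le E\max_{h\in V}\langle Z,\Psi(h)\rangle\le\sigma\sqrt{2D}=4Q(D)/(\epsilon m).$$
Jensen's inequality and $\|z_0-\bar\Psi\|=\Delta$ complete the proof. ∎

Applied directly to prediction vectors, Lemma 3 gives an additive error, which can be far larger than $\bar R$. We obtain a relative error by refining a current classifier $c$.

Identify classifiers with their prediction vectors in $\{0,1\}^N$, and let $L=\lceil\log_2N\rceil+1$. For $0\le i<L$, say that $h$ is in *shell* $i$ if $2^{i-1}<\|h-c\|^2\le2^i$. For such $h$, define
$$\Psi_c(h)=\tfrac1{\sqrt2}\,e_i\otimes\big(2^{-i/2}(h-c),\ 2^{-i}\|h-c\|^2\big),$$
where the $e_i$ are orthonormal. Set $\Psi_c(c)=0$. All these vectors have norm at most 1.

> **Refine$(c;h_1,\dots,h_m;V,\theta)$**
>
> 1. Let $\pi_i$ be the fraction of inputs in shell $i$. Add independent Laplace noise of scale $4/(\epsilon m)$ to obtain $\hat\pi_i$.
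> 2. Independently draw $h\in V$ by Lemma 3, with features $\Psi_c$ and privacy $(\epsilon/2,\delta)$.
> 3. Put $q_i=1-4\theta/\hat\pi_i$ if $\hat\pi_i>4\theta$, and $q_i=0$ otherwise. If $h$ is in shell $i$, return it with probability $q_i$. In all other cases return $c$.

Bias in a distant shell can be costly. Rejecting a little mass from that shell cancels the cost, and each rejection costs at most the error of $c$.

**Lemma 4.** *Fix the inputs, and condition on noisy weights with $|\hat\pi_i-\pi_i|\le\theta$ for all $i$. Suppose the draw in step 2 satisfies $\|E\Psi_c(h)-\bar\Psi_c\|\le\theta$. Then for every $y\in\{0,1\}^N$, the output $c'$ satisfies*
$$E\|c'-y\|^2\le\frac1m\sum_j\|h_j-y\|^2+13L\theta\,\|c-y\|^2.$$

> **Algorithm 2: Private ensemble by repeated sampling**
>
> 1. Choose $L$ disjoint random groups of $m=\lfloor M/L\rfloor$ parties. Set $\theta=\gamma/(26L)$.
> 2. Build a candidate set $V_t$ for each group $t$.
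>    - In setting (B), take one member of $\mathcal H$ for each pattern on the $N$ points.
>    - In setting (C), assign each party $j$ in the group $n$ fresh unlabeled points and a fresh random seed. Include the outputs of $A_j$ on all $2^n$ labelings of these points.
> 3. Fix any $c_0$, taken from $\mathcal H$ in setting (B). For $t=1,\dots,L$, set $c_t=\mathrm{Refine}(c_{t-1};\text{group }t;V_t,\theta)$.
> 4. Output $g=c_L$.

### 4.4 Privacy and performance

**Theorem 5.** *Let $0<\gamma\le1$ and $N\ge M$. Put $k=d$ in setting (B) and $k=n$ in setting (C). Algorithm 2 is $(\epsilon,\delta)$-private. If*
$$M\ge C\,L^4\,\frac{Q(k)}{\epsilon\gamma^2},$$
*then for every distribution $P$,*
$$E\,R(g)\le(1+\gamma)\,E\bar R+C\sqrt{kL/N}.$$

The last term is reduced by unlabeled data alone, at a polylogarithmic cost in parties. The required $M$ does not depend on $\bar R$. In setting (C), it does not depend on the number of features or parameters either.

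The next theorem shows that the bound is tight in $d$, $\epsilon$ and $\gamma$ jointly, at every scale of error.

**Theorem 6.** *There are universal constants $c_0,C>0$ such that the following holds. Let $0<\gamma\le\frac1{16}$, $0<\tau\le\frac12$, $\ell=\ln(d/\gamma)$ and $d\ge C\ell^4$. Suppose that either*

- *$\delta=0$ and $M\le c_0\,d/(\epsilon\gamma^2)$, or*
- *$\delta\le\epsilon\gamma^2/\sqrt d$ and $M\le c_0\sqrt d/(\epsilon\gamma^2\ell^2)$.*

*Then there are a marginal and a class $\mathcal H$ of VC dimension at most $d$ with the following property. For every $(\epsilon,\delta)$-private aggregator, whose output may be any classifier, there are $h_1,\dots,h_M\in\mathcal H$ and a label distribution with $\bar R\le2\tau$ and*
$$E\,R(g)\ge(1+\gamma)\bar R+\gamma\tau.$$

In this range, the optimal relative loss is $\tilde\Theta(\sqrt{Q(d)/(\epsilon M)})$. The $M^{-2}$ rate that Hamm et al. obtain for the surrogate risk thus has no distribution-free counterpart for the true error.

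A lower bound for estimating $\alpha$ would not prove Theorem 6, because a very noisy output can still be nearly unbiased. The proof shows that a private output has almost no correlation with the function underlying any one group of parties.

### 4.5 Extensions

**Gains from voting.** Split the parties into disjoint committees of size $r$, and replace each committee by its majority vote. A party affects only one committee. The proof of Theorem 5 uses $\mathcal H$ only through its number of patterns, so in both settings it applies with $k$ replaced by $rk$ and $M$ by $\lfloor M/r\rfloor$. The global classifier then matches the average *committee* error, which can be much smaller than $\bar R$.

**Multiclass labels.** Encode $K$ labels as orthogonal vectors of length $1/\sqrt2$. Squared distance is again Hamming distance, so Lemma 4 is unchanged. Theorem 5 holds in setting (C) with $k=n\log_2K$.

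**Dependence on the local sample size.** For fixed $\gamma\le\frac1{16}$ and fixed $\epsilon\in(\frac12,1)$, the dependence on $n$ in setting (C) is also optimal up to logarithms. See Appendix A.7.

## 5. Related work

Aggregating models trained on disjoint data goes back to sample-and-aggregate (Nissim et al., 2007) and parameter averaging (Pathak et al., 2010). Transfer through unlabeled data was developed by Hamm et al. (2016) and Papernot et al. (2017). The closest analyses of true error are those of Bassily et al. (2018) and Liu et al. (2021). Dwork and Feldman (2018) use ensembles to answer a single prediction query privately, without releasing a model.

Agnostic learning with public unlabeled data is possible when the learner can read the private examples (Beimel et al., 2013; Alon et al., 2019; Block et al., 2024). Recent black-box methods likewise evaluate procedures on subsets of the private data (Afzali et al., 2026). Our aggregator has no such access.

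In setting (B), additive guarantees can be derived from private query release (Nikolov et al., 2013; Nikolov, 2023). To our knowledge, the relative guarantee, its model-free version, the matching lower bound and the value $\Phi$ are new.

Several ingredients come from earlier work. The pure sampler combines regularized maximum entropy (Dudík et al., 2007) with the analysis of the exponential mechanism (McSherry and Talwar, 2007). Iterative recentering appears in private mean estimation (Biswas et al., 2020). Running a learner on all labelings of an unlabeled sample follows Hopkins et al. (2022). The advantage of leaving the reference class parallels a result of Bousquet et al. (2019) on density estimation.

Theorem 2 uses the code of Boneh and Shaw (1998), padded in the manner of Peter et al. (2024). Theorem 6 uses Beta priors (Steinke and Ullman, 2017) and a posterior form of fingerprinting (Narayanan, 2023). Its division into $\gamma^{-2}$ groups resembles the query release bound of Bun et al. (2014), and its amplification by products is in the spirit of XOR lemmas.

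## 6. Conclusion

We determined how much true accuracy survives private aggregation of local classifiers. If the model class or the training procedures are known, essentially all of it does, and we identified the number of parties required. If neither is known, the optimal error is $\Phi(\tau,\omega)$.

The guarantees hold in expectation and are information-theoretic, since Algorithm 2 enumerates exponentially many candidates. An efficient version remains open, as does the joint dependence on $n$ and $\gamma$ in setting (C).

## A. Proofs

### A.1 Proof of Theorem 1

The vector of vote fractions has $\ell_1$ sensitivity $N/M$ and $\ell_2$ sensitivity $\sqrt N/M$. Privacy follows by post-processing.

**Two properties of $w$.** For all $z\in[0,1]$,
$$w(z)(1-2z)\le a-1,\qquad w(z)\le b. \tag{2}$$
The first is immediate, as is the second for $z\le\frac12$.

For $z=1-r>\frac12$, the second reads $1-rw(r)\le b(1-r)$. This holds if $w(r)=1$. If $w(r)=(a-1)/(1-2r)$, it is equivalent to $2br^2-(3b-1-a)r+(b-1)\ge0$. The left side equals $(2(1-p)r-(1-2p))^2/(1-2p^2)$, which proves (2).

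**A pointwise inequality.** Put $D(z,h)=(1-h)w(z)-hw(1-z)$. For $z\in[0,1]$ and $h,u,y\in\{0,1\}$, we claim
$$|\phi(z)-y|\le a|h-y|+b|u-y|+D(z,h)(z-u). \tag{3}$$
Replacing each variable by one minus itself preserves both sides, so assume $h=0$.

- If $u=0$, the right side is $(a+b)y+\phi(z)$, and (3) holds.
- If $u=1$ and $y=0$, then (3) is $w(z)\le b$.
- If $u=y=1$, then (3) is $w(z)(1-2z)\le a-1$.

**Averaging.** Fix $u\in\mathcal G$. Since $D$ is affine in $h$, averaging (3) over the parties and over $P$ gives
$$R(g)\le a\bar R+bR(u)+E_x\big[D(\hat f,\alpha)(\hat f-u)\big].$$
First-order optimality of $\hat f$ on the segment toward $u$ gives
$$\sum_iD(\hat f(x_i),\tilde\alpha_i)\big(\hat f(x_i)-u(x_i)\big)\le0.$$
This step does not require a convex objective.

We also have $D(z,\alpha(x_i))=D(z,\tilde\alpha_i)+\xi_i(w(z)+w(1-z))$. Writing $E_N$ for the sample average, the last term in the bound on $R(g)$ is therefore at most
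$$\sup_f\,(E_x-E_N)\big[D(f,\alpha)(f-u)\big]+\sup_f\,E_N\big[\xi\,(w(f)+w(1-f))(f-u)\big].$$
Both suprema range over $\operatorname{conv}\mathcal G$. Apart from the factor $\xi$, both integrands are Lipschitz in $f(x)$ with a constant depending only on $p$.

By symmetrization and (T3), the two expectations are at most $C_p\sqrt{d/N}$ and $C_p\sigma\sqrt{d/N}$. Take the infimum over $u$. ∎

### A.2 Proof of Theorem 2

Assume $M\delta<1$, since otherwise the bound is trivial. Take $p$ from (1) and set $\vartheta=(1-2p)/(2-2p)$. Fix $W<2\Phi$ and a small $\iota>0$. Below, $o(1)$ refers to $s\to\infty$ and is uniform over aggregators.

**Construction.** Spread mass $W$ uniformly on the cycle $\mathbb Z_s$. Put the remaining mass on one point, where the label, the local classifiers and the members of $\mathcal G$ are $0$. Let $\mathcal G$ be the indicators of cyclic intervals.

Give each $x\in\mathbb Z_s$ an independent type $k(x)\in\{0,\dots,M\}$, with probabilities
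$$\pi_k=(1-\iota)\big((1-p)I[k=0]+pI[k=M]\big)+\frac{\iota}{M+1}.$$
Set $h_j(x)=I[k(x)\ge j]$. Independently choose a uniformly placed interval $J$ of length $\lfloor\vartheta s\rfloor$. The label is $1$ on $J$ and $h_1(x)$ elsewhere.

With probability $1-o(1)$,
$$\bar R\le W(\vartheta(1-p)+\iota)+o(1),\qquad R(I_J)\le W((1-\vartheta)p+\iota)+o(1).$$
By (1), $2\Phi\vartheta(1-p)=\tau$ and $2\Phi(1-\vartheta)p=\omega$. For small $\iota$, both constraints of the theorem thus hold with probability $1-o(1)$.

**Adjacent types receive the same average prediction.** Let
$$B_k=\frac1{s\pi_k}\sum_xg(x)I[k(x)=k].$$
Run the aggregator with $h_j$ replaced by zero. Its input then depends on the types only after $j-1$ and $j$ are merged. Given the merged types and $g$, the difference $B_j-B_{j-1}$ is a sum of at most $s$ independent mean-zero terms, each of size $O(1/s)$. By Chebyshev's inequality, its absolute value exceeds $s^{-1/4}$ with probability $o(1)$.

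By privacy, this probability is at most $\delta+o(1)$ in the real run. A union bound gives $|B_M-B_0|=o(1)$ with probability at least $1-M\delta-o(1)$.

**Error.** The interval $J$ is independent of the types and of $g$. Average over $J$ and count only types $0$ and $M$. With probability at least $1-M\delta-o(1)$, the resulting error is at least
$$W(1-\iota)\Big[(1-p)\big((1-\vartheta)B_0+\vartheta(1-B_0)\big)+p(1-B_0)\Big]-o(1).$$
The coefficient of $B_0$ is $(1-p)(1-2\vartheta)-p=0$, and the bracket equals $\frac12$.

So some instance satisfying the constraints has expected error at least $(1-M\delta)(1-\iota)W/2-o(1)$. Choose $W$ close to $2\Phi$, then $\iota$ small, then $s$ large. ∎

### A.3 Proof of Lemma 4

Write $s=\|c-y\|^2$ and
$$F(h)=\|h-y\|^2-s=\|h-c\|^2+2\langle h-c,\,c-y\rangle.$$
Let $F_i$ equal $F$ on shell $i$ and $0$ elsewhere. Let $S_i=\frac1m\sum_jF_i(h_j)$, and let $T_i=E\,F_i(h)$ for the draw in step 2. Since $F(c)=0$,
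$$E\|c'-y\|^2-\frac1m\sum_j\|h_j-y\|^2=\sum_i(q_iT_i-S_i).$$

Fix $i$ and put $r=2^i$. We have $F_i(h)=\langle\Psi_c(h),z\rangle$ for
$$z=\sqrt2\,e_i\otimes\big(2\sqrt r\,(c-y),\ r\big),\qquad \|z\|=\sqrt{2(4rs+r^2)}\le\sqrt2(r+2s).$$
Hence $T_i\le S_i+\sqrt2\theta(r+2s)$.

The triangle inequality for Hamming distance gives $F(h)\ge\|h-c\|^2-2s$. Hence $S_i\ge\pi_i(r/2-2s)$, and
$$q_iT_i-S_i\le-(1-q_i)\pi_i\,(r/2-2s)+q_i\sqrt2\theta(r+2s).$$

If $q_i=0$, then $\pi_i\le5\theta$ and the right side is at most $10\theta s$.

If $q_i>0$, then $(1-q_i)\pi_i=4\theta\pi_i/\hat\pi_i\in[3\theta,5\theta]$. The right side is at most
$$(\sqrt2-\tfrac32)\theta r+(10+2\sqrt2)\theta s\le13\theta s.$$
Sum over the $L$ shells. ∎

### A.4 Proof of Theorem 5

**Privacy.** The shell fractions have $\ell_1$ sensitivity $2/m$, so Refine is $(\epsilon,\delta)$-private by composition. The groups and candidate sets do not depend on the local classifiers. Each party enters at most one call, and later calls are post-processing with respect to that party.

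**Parameters.** In both settings $\ln|V_t|\le D:=2kL$, using $m\le N$ in setting (C). Also $Q(D)\le2LQ(k)$ and $Q(k)\ge\frac12$. For $C$ large enough, the assumption on $M$ gives
$$\epsilon m\theta^2\ge128\,L\,Q(k)\ge64L.$$
By Lemma 3, the draw in round $t$ has bias at most $\Delta_t+\theta/2$, where $\Delta_t$ is the distance defined in that lemma. The probability that some noisy weight in the round errs by more than $\theta$ is at most $Le^{-\theta\epsilon m/4}\le1/N$.

**The candidates suffice.** In setting (B), $\Delta_t=0$.

In setting (C), imagine that the unlabeled points come with hidden labels from $P$. Let $h_j'\in V_t$ be the output of $A_j$ on its assigned points with these labels. Condition on the groups, the $N$ evaluation points and all earlier rounds, which fixes $c=c_{t-1}$.

The classifiers $h_j,h_j'$ for $j$ in group $t$ are then mutually independent, and $h_j'$ has the same law as $h_j$. So the vectors $\Psi_c(h_j)-\Psi_c(h'_j)$ are independent, have mean zero and have norm at most 2. The norm of their average bounds $\Delta_t$. By (T1),
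$$P(\Delta_t>\theta/2)\le2e^{-m\theta^2/32}\le1/N.$$

**Recursion.** Let $y$ be the hidden labels of the $N$ evaluation points, and put $\hat R(h)=\|h-y\|^2/N$. The groups are random, so the mean of $\hat R(h_j)$ over a group has expectation $E\bar R$. The hypotheses of Lemma 4 fail with probability at most $2/N$, and $13L\theta=\gamma/2$. Therefore
$$E\hat R(c_t)\le E\bar R+\frac\gamma2\,E\hat R(c_{t-1})+\frac2N.$$
Since $(1-\gamma/2)^{-1}\le1+\gamma$ and $2^{-L}\le1/N$, we obtain $E\hat R(g)\le(1+\gamma)E\bar R+5/N$.

In setting (B), $g$ lies in $\mathcal H$. In setting (C), it lies in a set of at most $M2^n+1$ classifiers that is independent of the evaluation sample. In both cases (T2) gives $E[R(g)-\hat R(g)]\le C\sqrt{kL/N}$. ∎

### A.5 Lemma 7

**Lemma 7.** *Let $0<\nu\le1$ and $0<\beta<1$. Let $p\in[-1,1]^s$ have independent coordinates with $(1+p_i)/2\sim\mathrm{Beta}(\nu,\nu)$. Given $p$, let $v_1,\dots,v_m\in\{\pm1\}^s$ have independent entries with $E\,v_j=p$. Let a random matrix $W$ with $s$ columns be generated from $v=(v_1,\dots,v_m)$. Suppose that replacing $v_j$ changes any probability $q$ for $W$ to at most $eq+\delta_j$. Then, except with probability $4m\beta+\sum_j\delta_j$,*
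$$\|Wp\|\le\frac{4m}{\nu}\sqrt{2\ln(2/\beta)}\;\|W\|_F.$$

*Proof.* The posterior mean of $p$ is $\hat p=\sum_jv_j/(m+2\nu)$. Hence
$$2\nu\,Wp=\sum_jW(v_j-p)+(m+2\nu)\,W(p-\hat p).$$
Let $u(W)=2\sqrt{2\ln(2/\beta)}\,\|W\|_F$.

Given $v$ and $W$, the coordinates of $p-\hat p$ are independent, have mean zero and are bounded by 2. By (T1), $\|W(p-\hat p)\|\le u(W)$ except with probability $\beta$.

Let $W'$ be generated with $v_j$ replaced by a fixed vector. Given $p$, it is independent of $v_j$, so (T1) gives $\|W'(v_j-p)\|\le u(W')$ except with probability $\beta$. Apply the hypothesis for each fixed $(p,v)$. It follows that $\|W(v_j-p)\|\le u(W)$ except with probability $e\beta+\delta_j$.

When all these bounds hold, $2\nu\|Wp\|\le(2m+2\nu)u(W)\le4m\,u(W)$. ∎

### A.6 Proof of Theorem 6

We use labels $\pm1$, and $g(x)\in[-1,1]$ denotes the mean prediction.

Let $K$ be the largest odd integer at most $(16\gamma)^{-2}$, so that $K\ge1/(768\gamma^2)$. Put $r=\lfloor1/\epsilon\rfloor$ and $m=\lceil M/(Kr)\rceil$. Then
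$$m\le1536\,\epsilon\gamma^2M+1. \tag{4}$$
Divide the parties into $K$ groups. Each group consists of $m$ possibly empty clusters of at most $r$ parties.

**Construction.** Integers $s,t$ with $st\le d$ are chosen below. Spread mass $2\tau$ uniformly on $[s]^t$. Put the remaining mass on one point, where the label and all members of $\mathcal H$ are $+1$. This ensures $\bar R\le2\tau$. Write $\langle\cdot,\cdot\rangle$ for the average of a product over $[s]^t$.

Let $\mathcal H$ consist of the functions $x\mapsto\prod_{l=1}^tv^l(x_l)$ with $v^l\in\{\pm1\}^s$. It has at most $2^d$ members, so its VC dimension is at most $d$.

Independently for each group $i$, draw vectors $p^1,\dots,p^t\in[-1,1]^s$ with i.i.d. entries.

- In the first case of the theorem, take $s=2$, $t=\lfloor d/2\rfloor$, and uniform signs as entries.
- In the second case, take $t=\lceil\log_2(64K)\rceil$, $s=\lfloor d/t\rfloor$, and the prior of Lemma 7 with $\nu=1/(2t)$.

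Each cluster draws sign vectors $v^1,\dots,v^t$ with independent entries and means $p^1,\dots,p^t$. Its parties all hold the resulting member of $\mathcal H$, whose conditional mean is $f_i(x)=\prod_lp^l(x_l)$.

We have $Ef_i(x)=0$. The second moment $Ef_i(x)^2$ is $1$ in the first case and $(1+1/t)^{-t}\ge1/e$ in the second.

Let $\mathrm{Maj}$ be the multilinear extension of majority on $K$ signs. The label at $x$ has mean $\eta(x)=\mathrm{Maj}(f_1(x),\dots,f_K(x))$. The error of $g$ is at least $\tau(1-\langle g,\eta\rangle)$, with equality on $\mathcal H$.

**The local classifiers correlate with the labels.** For a classifier $h$ in group $i$, independence and multilinearity give
$$E[h(x)\eta(x)]=E[f_i(x)^2]\binom{K-1}{(K-1)/2}2^{-(K-1)}\ge\frac1{e\sqrt{2K}}\ge\frac1{4\sqrt K}. \tag{5}$$

**Splitting the labels by group.** Reveal the arguments of $\mathrm{Maj}$ one at a time, starting from $\mathrm{Maj}(0)=0$. This gives
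$$\eta=\sum_if_i\eta_i,\qquad \eta_i=\partial_i\mathrm{Maj}(f_1,\dots,f_{i-1},0,\dots,0).$$
The value $\eta_i(x)$ is the probability of a tie among $K-1$ independent signs, of which $K-i$ are uniform. Hence $0\le\eta_i\le(K-i+1)^{-1/2}$.

Set $G_i=\sqrt{K-i+1}\;g\,\eta_i$, so that $|G_i|\le1$. We claim
$$E|\langle G_i,f_i\rangle|\le\frac1{16K}. \tag{6}$$

**Proof of (6) in the first case.** Replace all classifiers in group $i$ by a fixed one. The resulting $G_i'$ is independent of $f_i$. The random variables $f_i(x)$ are orthonormal, so $E\langle G_i',f_i\rangle^2\le2^{-t}$.

The group has at most $m/\epsilon$ parties. Group privacy therefore gives $E|\langle G_i,f_i\rangle|\le e^m2^{-t/2}$. By (4), this is at most $1/(16K)$ when $c_0$ is small and $C$ is large.

**Proof of (6) in the second case.** Let $\beta=1/(256Ktm)$. By (4) and the assumptions, $m\le c_1\sqrt d/\ell^2$, where $c_1$ can be made arbitrarily small by the choice of $c_0$ and $C$. Both $t$ and $\ln(2/\beta)$ are $O(\ell)$. We may thus assume
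$$8mt\sqrt{2\ln(2/\beta)}\le\sqrt s/2. \tag{7}$$

View $G_i$ as a tensor of order $t$, and let $T_l$ be its contraction with $p^1,\dots,p^l$. Then $\|T_0\|_F\le s^{t/2}$ and $T_t=s^t\langle G_i,f_i\rangle$.

Fix $l$. Condition on all other groups, and on all vectors of group $i$ with superscript other than $l$. Regard $T_{l-1}$ as a matrix whose columns are indexed by $x_l$. It is generated from the $m$ cluster vectors $v^l$ alone.

Replacing one of these vectors changes the classifiers of $r_j\le1/\epsilon$ parties, where $r_j$ is the size of that cluster. So Lemma 7 applies with $\delta_j=er_j\delta$. By (7),
$$\|T_l\|_F\le\tfrac12\sqrt s\,\|T_{l-1}\|_F$$
except with probability $4m\beta+em\delta/\epsilon$.

If this holds for every $l$, then $|\langle G_i,f_i\rangle|\le2^{-t}$. Otherwise the correlation is still at most 1. Therefore
$$E|\langle G_i,f_i\rangle|\le2^{-t}+4tm\beta+etm\delta/\epsilon.$$
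The first two terms are each at most $1/(64K)$. By (7), $tm\le\sqrt d/16$, so the third is at most $\gamma^2\le1/(256K)$. This proves (6).

**Conclusion.** Since $\sum_i(K-i+1)^{-1/2}\le2\sqrt K$, (6) gives $E\langle g,\eta\rangle\le1/(8\sqrt K)$. Together with (5), this yields $E\bar R\le\tau$ and
$$E\,R(g)-E\bar R\ge\frac{\tau}{8\sqrt K}\ge2\gamma\tau.$$
Thus $E[R(g)-(1+\gamma)\bar R]\ge\gamma\tau$. Some realization of the local classifiers and the label distribution satisfies the same bound. ∎

### A.7 Lower bound in the local sample size

Fix $\gamma\le\frac1{16}$ and $\epsilon\in(\frac12,1)$, so that each cluster in A.6 has at most one party. Take $\tau=\frac14$ in that construction.

Move mass $\gamma/32$ from the single extra point to $Kst$ new, equally likely points, one for each entry of each group's vectors $p^l$. The label at a new point has that entry as its mean. A party in group $i$ reads each entry of its vectors $v^l$ from the first label it sees at the corresponding point, using $+1$ if it sees none. This training procedure can be made public.

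With $n=O_\gamma(d\log d)$ examples each, all parties see all new points except with probability $\gamma/32$. The local classifiers can therefore be coupled to agree with those of A.6 outside this event.

The coupling lowers $E[R(g)-(1+\gamma)\bar R]$ by at most $3\gamma/32$, and the new points lower it by at most $2\gamma/32$. It remains at least $\gamma/16$, regardless of the amount of unlabeled data.

Hence the guarantee of Theorem 5 in setting (C) requires $\tilde\Omega(n)$ parties when $\delta=0$. It requires $\tilde\Omega(\sqrt n)$ parties when $\delta\le\epsilon\gamma^2/\sqrt n$. ∎
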